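# Loewner rational interpolation of noisy frequency-response data makes half of the excess poles unstable

Claude

*Autonomous unpublished manuscript*

**Abstract.** A model learned from noisy frequency-response data of a stable system has a finite $\mathcal H_2$ error only if it is stable. This work asks how many poles of the Loewner model are unstable and whether a good choice of frequencies can prevent them. Consider a stable system of degree $k$, a model of order $n>k$, and complex Gaussian noise. For every choice of frequencies, as the noise level tends to zero, the expected number of unstable poles tends to $(n-k)/2$, and the limiting probability of stability is at most $\min\{1/(n-k+1),\,0.908^{\,n-k}\}$. At every noise level, if $n$ exceeds $k$ by a sufficiently large logarithmic factor, then about $n/2$ poles are unstable except with exponentially small probability. The latter result holds simultaneously for all interpolants of slightly higher order, and for systems that have degree $k$ only up to a fraction of the noise level.

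## 1 Introduction

The Loewner approach [1, 17] turns $2n$ samples of a transfer function into a model of order $n$. Drmač and Peherstorfer [9] showed that Gaussian noise, below a threshold set by the condition number of the Loewner pencil, causes a pointwise error that is with high probability at most proportional to the noise level. They also found that the interpolation points influence this robustness. They left a bound in the $\mathcal H_2$ norm open, and the formula they recall for that norm presupposes that the noisy model is stable. How likely is that, and can the frequencies be selected to make it likely? We show that about half of the poles in excess of the degree of the system are unstable, and that no selection of frequencies prevents this.

Interpolants of stable systems can be unstable even without noise [5], and stable interpolation and pole placement are studied in [2, 3]. The sensitivity of the poles of Loewner models is analyzed in [10, 21]. Closest to this work are the studies of spurious poles by Gilewicz and Pindor [13] for Padé approximants and by Fournier and Pindor [12] for rational interpolants; see also the survey [11]. They separate, for small noise, the poles of the system from the zeros of a random polynomial and compute distributions in low-order cases. The reduction in our proof of Theorem 1 is of the same kind. Barone [4] derives the density of the poles of Padé approximants of white noise, and [8] proves clustering near the unit circle for random power series. The order at which noise takes over is studied in [6] for Padé approximants and numerically in [7] for several interpolation points. We are not aware of an earlier bound on the probability of stability, or of a concentration result for the number of unstable poles.

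Our analysis starts from an exact law. Given the magnitude on the imaginary axis of an interpolant of pure noise, the half-planes in which its poles and zeros lie have a distribution that depends neither on the frequencies nor on the variances. We represent this distribution by squared Vandermonde determinants. The representation adapts a construction from quantum magnetism, where such determinants are known as Laughlin or Haldane–Shastry states [15, 16, 18, 20]. Absence of condensation in homogeneous Laughlin states is known in physics [19]. We need, and prove, a quantitative form for arbitrary points and weights, by an induction in the spirit of Gurvits [14]. A covering argument then carries the result from pure noise to systems at every noise level.

## 2 Loewner models and their poles

This section fixes the setting, which is that of [9] with interpolation points on the imaginary axis.

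### 2.1 Systems and stability

Let $H(s)=C(sE-A)^{-1}B$ be the transfer function of a single-input single-output system with nonsingular $E$, so that $H$ is strictly proper. Degree means McMillan degree. For a rational function $G$, let $U(G)$ be its number of poles, with multiplicity, in $\mathbb C_+=\{\Re s>0\}$. We call $G$ stable if all its poles have negative real part.

### 2.2 Noisy Loewner models

Set $M=2n$ and let $s_1,\dots,s_M\in\mathrm i\mathbb R$ be distinct points at which $H$ is finite and nonzero. The data are
$$
H_\sigma(s_i)=H(s_i)(1+\sigma\epsilon_i),\qquad i=1,\dots,M, \tag{1}
$$
where $\sigma>0$ and the real and imaginary parts of all $\epsilon_i$ are independent standard normal variables. Split the points into $\mu_1,\dots,\mu_n$ and $\gamma_1,\dots,\gamma_n$. The noisy Loewner model is $\widetilde H(s)=\widetilde C(s\widetilde E-\widetilde A)^{-1}\widetilde B$, where $\widetilde B_i=H_\sigma(\mu_i)$, $\widetilde C_j=H_\sigma(\gamma_j)$, and
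$$
\widetilde E_{ij}=-\frac{H_\sigma(\mu_i)-H_\sigma(\gamma_j)}{\mu_i-\gamma_j},\qquad
\widetilde A_{ij}=-\frac{\mu_iH_\sigma(\mu_i)-\gamma_jH_\sigma(\gamma_j)}{\mu_i-\gamma_j}.
$$

By Proposition 1 below, the data almost surely have an interpolant $\sum_{l=1}^n\phi_l/(s-\lambda_l)$ with distinct poles and nonzero residues. Then $s\widetilde E-\widetilde A=\mathcal O\operatorname{diag}(s-\lambda_l)\mathcal R$ with the nonsingular matrices $\mathcal O_{il}=1/(\mu_i-\lambda_l)$ and $\mathcal R_{lj}=\phi_l/(\gamma_j-\lambda_l)$. Hence $\widetilde H$ is this interpolant, whatever the partition.

### 2.3 Standard tools

Write $\Delta(x)=\prod_{i<j}(x_j-x_i)$, and $x_S$ for the subvector of $x$ indexed by $S$. We use the identities of Cauchy and Andréief for $p\times p$ determinants,
$$
\det\Big[\frac1{x_i+y_j}\Big]=\frac{\Delta(x)\Delta(y)}{\prod_{i,j}(x_i+y_j)},\qquad
\det\Big[\int f_ig_j\,d\nu\Big]=\frac1{p!}\int\det[f_i(t_l)]\det[g_j(t_l)]\,d\nu^{\otimes p}(t).
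$$

Let $\mathbf e_0,\mathbf e_1$ be the standard basis of $\mathbb C^2$. We index the product basis of $(\mathbb C^2)^{\otimes b}$ by subsets: $\mathbf e_I$ has the factor $\mathbf e_1$ exactly in the positions $I$. A subspace that is invariant under $u^{\otimes b}$ for all unitary $2\times2$ matrices $u$ is an orthogonal sum of irreducible ones. By the representation theory of $SU(2)$, each irreducible subspace has an orthonormal basis $\psi_i,\psi_{i+1},\dots,\psi_{b-i}$, for some $0\le i\le b/2$, with $\psi_j$ supported on the sets of size $j$.

## 3 Counting the unstable poles of noisy Loewner models

We first treat data that consist of noise only. The main results are Theorem 1, for small noise, and Theorem 2, for all noise levels.

### 3.1 Interpolants of pure noise

Set $m=M-1$, fix $1\le b\le m$, and consider
$$
r(s)=g\,\frac{\prod_{j=b+1}^{m}(s-z_j)}{\prod_{j=1}^{b}(s-z_j)},\qquad g\neq0. \tag{2}
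$$

**Proposition 1.** For almost every $f\in\mathbb C^M$, exactly one function (2) satisfies $r(s_i)=f_i$ for all $i$, and the $2m$ points $z_j,-\bar z_j$ are distinct. Every pair of polynomials $(P,Q)$ with $\deg P\le m-b$, $\deg Q\le b$, and $P(s_i)=f_iQ(s_i)$ is then a constant multiple of the numerator–denominator pair of $r$.

If $f_i=v_i\epsilon_i$ with constants $v_i\ne0$, and the poles and the zeros are each listed in random order, then $(g,z)$ has density proportional to
$$
\frac{|\Delta(z)|^2}{|g|^2}\prod_{i=1}^M\frac{|r(s_i)|^2\exp\big(-|r(s_i)|^2/(2|v_i|^2)\big)}{\prod_{j=1}^m|s_i-z_j|^2}. \tag{3}
$$

*Proof.* Up to sign, the Jacobian determinant of $(g,z)\mapsto(r(s_i))_i$ is
$$
\frac{\prod_ir(s_i)}{g}\det\Big[1,\frac1{s_i-z_1},\dots,\frac1{s_i-z_m}\Big]_{i=1}^M=\pm\frac{\prod_ir(s_i)}{g}\,\frac{\Delta(s)\Delta(z)}{\prod_{i,j}(s_i-z_j)},
$$
by Cauchy's identity with one point sent to infinity. A rational map whose Jacobian determinant is not identically zero omits only a null set, and it maps null sets to null sets. This gives existence and distinctness.

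If $r=P_0/Q_0$, then $PQ_0-P_0Q$ has degree at most $m$ and $M$ zeros, so it vanishes. This gives both uniqueness statements. The map is therefore almost everywhere $b!(m-b)!$-to-one, and (3) follows by a change of variables. ∎

For $f_i=v_i\epsilon_i$, we call $r$ the *noise interpolant* with $b$ poles and weights $v_i$.

### 3.2 Reflection structure

Let $\zeta_j$ be the one of the points $z_j,-\bar z_j$ that lies in $\mathbb C_+$. Put $S=\{j:z_j\in\mathbb C_+\}$ and $T=\{1,\dots,b\}$, so that $U(r)=|S\cap T|$.

**Proposition 2.** Given $g$ and $\zeta$, the probability of $S$ is proportional to the product of principal minors $\det K_S\det K_{S^c}$, where $K_{ij}=1/(\zeta_i+\bar\zeta_j)$.

*Proof.* Replacing $z_j$ by $-\bar z_j$ does not change its distance to any $s_i$. Thus only the factor $|\Delta(z)|^2$ in (3) depends on $S$. A pair $i<j$ contributes $|\zeta_i-\zeta_j|^2$ to this factor if $z_i$ and $z_j$ are in the same half-plane, and $|\zeta_i+\bar\zeta_j|^2$ otherwise. The claim follows from Cauchy's identity in the form
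$$
\det K_S=\prod_{i\in S}\frac1{2\Re\zeta_i}\prod_{i<j,\ i,j\in S}\frac{|\zeta_i-\zeta_j|^2}{|\zeta_i+\bar\zeta_j|^2}.\qquad∎
$$

A *Laughlin vector* of size $j$ is a unit vector $\psi\in(\mathbb C^2)^{\otimes b}$ that is supported on the sets $I\subseteq T$ with $|I|=j$ and is there of the form
$$
\psi(I)=h_0\,\Delta(\zeta_I)^2\prod_{i\in I}h_i,\qquad h_0,\dots,h_b\in\mathbb C\setminus\{0\}. \tag{4}
$$
Let $\operatorname{sgn}S$ be the sign of the permutation that lists $S$ and then $S^c$ in increasing order. Factoring $\Delta(\zeta)$ according to this split gives
$$
\operatorname{sgn}S\;\Delta(\zeta_{S^c})=(-1)^{\binom{|S|}2}\Delta(\zeta)\,\Delta(\zeta_S)\prod_{i\in S}\prod_{l\ne i}(\zeta_l-\zeta_i)^{-1}. \tag{5}
$$
The square of (5), applied within $T$, shows that $I\mapsto\psi(T\setminus I)$ is a Laughlin vector of size $b-j$.

**Lemma 1.** *Given $g$ and $\zeta$, there is a matrix $W$ on $(\mathbb C^2)^{\otimes b}$ with $W_{II}=\mathbb P(S\cap T=I\mid g,\zeta)$ that commutes with $u^{\otimes b}$ for all unitary $u$ and is an average of matrices $\psi\psi^*$ with Laughlin vectors $\psi$.*

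*Proof.* The matrix $K$ is the Gram matrix of the functions $\varphi_j(t)=1/(\zeta_j+\mathrm it)$ in $L^2(\mathbb R,dt/2\pi)$. Define a linear map from $(\mathbb C^2)^{\otimes m}$ to the $m$-th exterior power of $L^2\otimes\mathbb C^2$ by
$$
\Phi(x_1\otimes\dots\otimes x_m)=(\varphi_1\otimes x_1)\wedge\dots\wedge(\varphi_m\otimes x_m),
$$
and let $\widehat W_{SS'}=\langle\Phi\mathbf e_S,\Phi\mathbf e_{S'}\rangle$. Applying the same unitary $u$ to all $x_j$ acts unitarily on the exterior power, so $\widehat W$ commutes with all $u^{\otimes m}$. Its entries vanish if $|S|\ne|S'|$, and otherwise
$$
\widehat W_{SS'}=\operatorname{sgn}S\,\operatorname{sgn}S'\,\det K_{S,S'}\det K_{S^c,S'^c}.
$$
Let $W$ be the normalized partial trace,
$$
W_{II'}=\frac1{\operatorname{tr}\widehat W}\sum_{J\subseteq T^c}\widehat W_{I\cup J,\,I'\cup J}.
$$
It commutes with all $u^{\otimes b}$, and it has the stated diagonal by Proposition 2.

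By Andréief's identity, the block of $\widehat W$ with $|S|=|S'|=p$ is a positive multiple of the integral of $\widehat\psi\widehat\psi^*$ over $(t,t')\in\mathbb R^p\times\mathbb R^{m-p}$, where
$$
\widehat\psi(S)=\operatorname{sgn}S\,\det[\varphi_i(t_l)]_{i\in S}\,\det[\varphi_i(t'_l)]_{i\notin S}.
$$
Cauchy's identity and (5) give $\widehat\psi(S)=h_0\Delta(\zeta_S)^2\prod_{i\in S}h_i$, with factors that do not depend on $S$ and are nonzero for almost all $(t,t')$. For fixed $J\subseteq T^c$ we have
$$
\Delta(\zeta_{I\cup J})^2=\Delta(\zeta_J)^2\Delta(\zeta_I)^2\prod_{i\in I}\prod_{l\in J}(\zeta_i-\zeta_l)^2,
$$
so $I\mapsto\widehat\psi(I\cup J)$ is a multiple of a Laughlin vector. ∎

### 3.3 Bounding the probability of stability for small noise

The next lemma says that a squared Vandermonde determinant is far from every product tensor. For $j\ge1$ and arbitrary $h_0,\dots,h_b\in\mathbb C$, consider the symmetric tensor
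$$
\Psi(i_1,\dots,i_j)=h_0\,\Delta(\zeta_{i_1},\dots,\zeta_{i_j})^2\,h_{i_1}\cdots h_{i_j},\qquad i_1,\dots,i_j\in T. \tag{6}
$$
For a unit vector $x\in\mathbb C^b$, let $y_l=y_l(\Psi,x)$ be the squared Euclidean norm of the tensor obtained by contracting $l$ indices of $\Psi$ with $\bar x$. Then $\|\Psi\|^2=y_0\ge y_1\ge\dots\ge y_j$.

**Lemma 2.** *Every tensor (6) and every unit vector $x$ satisfy*
$$
y_j\le j!\,(\sqrt e/j)^j\,\|\Psi\|^2. \tag{7}
$$
*For integers $\nu\ge2$ and $1\le l\le j/\nu$, they also satisfy*
$$
y_{2l}\le\Big(\frac12\sum_{p=2}^{\nu}\frac1p\Big)^{-l}\|\Psi\|^2. \tag{8}
$$

*Proof.* We have $\Psi\in V^{\otimes j}$, where $V=\{(h_iP(\zeta_i))_{i\in T}:\deg P\le2j-2\}$. The orthogonal projector $\Pi$ onto $V$ satisfies $\sum_i\Pi_{ii}\le2j-1$. If $\Pi x=0$, there is nothing to prove. Otherwise, replacing $x$ by $\Pi x/\|\Pi x\|$ does not decrease any $y_l$, so we assume $x\in V$. Indices with $\Pi_{ii}=0$ contribute nothing and are omitted. Put $u_i=|x_i|^2/\Pi_{ii}\in[0,1]$, so that $\sum_i\Pi_{ii}u_i=1$.

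Let $j\ge2$. The slice $\Psi_i=\Psi(i,\cdot)$ is again of the form (6), with $j-1$ indices. It vanishes if one of its indices equals $i$. Hence it lies in $V_i^{\otimes(j-1)}$, where $V_i$ is the orthogonal complement in $V$ of the $i$-th column of $\Pi$. The projection of $x$ onto $V_i$ is $\sqrt{1-u_i}\,x^{(i)}$ for a unit vector $x^{(i)}$. Therefore, for $1\le l\le j-1$,
$$
y_l(\Psi_i,x)=(1-u_i)^l\,y_l(\Psi_i,x^{(i)}). \tag{9}
$$
The definition of $y_l$ and the triangle inequality give
$$
y_l=\sum_iy_l(\Psi_i,x),\qquad \sqrt{y_{l+1}}\le\sum_i|x_i|\sqrt{y_l(\Psi_i,x)}. \tag{10}
$$

To show (7), let $X_j$ be the least constant such that $y_j\le X_j\|\Psi\|^2$ always holds. Then $X_1\le1$. From (9), (10), and the Cauchy–Schwarz inequality,
$$
y_j\le X_{j-1}\|\Psi\|^2\sum_i\Pi_{ii}f(u_i),\qquad f(u)=u(1-u)^{j-1}.
$$
The function $f$ is concave and increasing on $[0,1/j]$ and decreasing on $[1/j,1]$. Its tangent $c_0+c_1u$ at $u_*=1/(2j-1)$ therefore dominates it on $[0,1]$ and has $c_0\ge0$. Thus
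$$
\sum_i\Pi_{ii}f(u_i)\le(2j-1)c_0+c_1=(2j-1)f(u_*)=\Big(1+\frac1{2j-2}\Big)^{-(j-1)}.
$$
With $\log(1+t)\ge t-t^2/2$ we obtain
$$
X_j\le\prod_{i=1}^{j-1}\Big(1+\frac1{2i}\Big)^{-i}\le e^{5/8}j^{1/8}e^{-j/2}\le\sqrt{2\pi j}\,e^{-j/2}.
$$
Stirling's lower bound for $j!$ gives (7).

To show (8), note that (10) and the Cauchy–Schwarz inequality also give $y_{l+1}\le(2j-1)\sum_iu_iy_l(\Psi_i,x)$. Since $(1+lu)(1-u)^l\le1$ on $[0,1]$, equation (9) yields
$$
y_l+\frac l{2j-1}\,y_{l+1}\le\sum_iy_l(\Psi_i,x^{(i)}),\qquad1\le l\le j-1. \tag{11}
$$
Let $\mathfrak e_p$ be the $p$-th elementary symmetric polynomial. We claim that, for $j\ge l\ge1$,
$$
\sum_{p=l}^{j}\frac{(p-1)!}{(l-1)!}\;\mathfrak e_{p-l}\Big(\frac1{2l+1},\frac1{2l+3},\dots,\frac1{2j-1}\Big)\,y_p\le\|\Psi\|^2. \tag{12}
$$
For $j=l$ this reads $y_l\le\|\Psi\|^2$. Suppose it holds for $j-1$, with coefficients $a_p$. Apply it to each $(\Psi_i,x^{(i)})$, sum over $i$, and use (11). The coefficient of $y_p$ becomes $a_p+\frac{p-1}{2j-1}a_{p-1}$, which is the one in (12).

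Now keep only the term $p=2l$, in which $(2l-1)!/(l-1)!\ge l^l$. Split the variables $1/(2i-1)$, $l<i\le\nu l$, into $l$ groups by the residue of $i$ modulo $l$. Each group has sum at least $\frac1{2l}\sum_{p=2}^\nu\frac1p$, and $\mathfrak e_l$ is at least the product of the $l$ sums. This gives (8). ∎

**Proposition 3.** Let $r$ be a noise interpolant with $b$ poles. The distribution of $U(r)$ is a mixture of the uniform distributions on $\{i,i+1,\dots,b-i\}$, $0\le i\le b/2$, and
$$
\mathbb P(U(r)=0)\le\min\Big\{\frac1{b+1},\ \Big(\frac e4\Big)^{b/4}\Big\}. \tag{13}
$$
For each $\alpha\in(0,1/2)$ there are $c_\alpha,C_\alpha>0$, depending only on $\alpha$, such that
$$
\mathbb P\big(|U(r)-b/2|\ge\alpha b\big)\le C_\alpha e^{-c_\alpha b}. \tag{14}
$$

*Proof.* We condition on $g$ and $\zeta$ and use the matrix $W$ of Lemma 1. Its eigenspaces are invariant under all $u^{\otimes b}$, so $W$ is an average of normalized projectors onto irreducible subspaces. By Section 2.3, this gives the mixture statement and hence the bound $1/(b+1)$.

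Let $\psi$ be a Laughlin vector of size $j\ge1$. The tensor (6) with the same factors has $\|\Psi\|^2=j!$. For $x=b^{-1/2}(1,\dots,1)$,
$$
\sum_{|J|=j-l}\Big|\sum_{I\supseteq J}\psi(I)\Big|^2=\frac{b^l}{(l!)^2(j-l)!}\,y_l. \tag{15}
$$

A unitary $u$ with $u\mathbf e_0=(\mathbf e_0+\mathbf e_1)/\sqrt2$ shows that $W_{\emptyset\emptyset}=2^{-b}\sum_{I,I'}W_{II'}$. Thus $W_{\emptyset\emptyset}$ is an average of the numbers $2^{-b}|\sum_I\psi(I)|^2$. By passing to complements we may assume $j\le b/2$. For $j=0$ the number is $2^{-b}$. For $j\ge1$, (7) and (15) bound it by
$$
2^{-b}(\sqrt e\,b/j)^j\le2^{-b}(2\sqrt e)^{b/2}=(e/4)^{b/4},
$$
because the left-hand side increases in $j$ for $j\le b/\sqrt e$. This proves (13).

For (14), put $\delta=\alpha/2$ and choose $\nu$ with $\sum_{p=2}^\nu1/p\ge2\delta^{-4}$. Set $t=\delta^2/(6\nu)$ and $\tau=\tanh t$. The matrix $\operatorname{diag}(e^{-t},e^t)$ is unitarily similar to
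$$
\cosh t\begin{bmatrix}1&\tau\\\tau&1\end{bmatrix}\preceq(\cosh t)\,Z^*Z,\qquad Z=\begin{bmatrix}1&\tau\\0&1\end{bmatrix}.
$$
Tensor powers preserve the order of positive semidefinite matrices. Hence $\mathbb E\,e^{t(2U(r)-b)}$ is at most $(\cosh t)^b$ times an average of the numbers $\|Z^{\otimes b}\psi\|^2$. Such a number is $1$ if $j=0$. Otherwise, since $(Z^{\otimes b}\psi)(J)=\sum_{I\supseteq J}\tau^{|I|-|J|}\psi(I)$, equation (15) gives
$$
\|Z^{\otimes b}\psi\|^2\le\sum_{l=0}^j\frac{(tb)^{2l}}{(l!)^2}\,\Big(\frac jb\Big)^l\frac{y_l}{y_0}.
$$

For $l\le6tb$ we have $(j/b)^ly_l/y_0\le\delta^{2l-2}$. This is clear if $l\le1$ or $j\le\delta^2b$. In the remaining case $l\le j/\nu$, and it follows from (8) applied to $\lfloor l/2\rfloor$. For $l>6tb$, the $l$-th term is at most $(etb/l)^{2l}\le4^{-l}$.

The sum is therefore at most $2\delta^{-2}e^{2\delta tb}$. Since $\cosh t\le e^{\delta t}$, Markov's inequality gives $\mathbb P(2U(r)-b\ge4\delta b)\le2\delta^{-2}e^{-\delta tb}$. The distribution is symmetric about $b/2$, so (14) follows. ∎

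The following theorem answers our question for small noise.

**Theorem 1.** *Let $H$ be stable and of degree $k<n$, and set $b=n-k$. For every choice of points as in Section 2.2, the number $U(\widetilde H)$ converges in distribution as $\sigma\to0$. The limit is symmetric and unimodal about $b/2$ and satisfies (14). Moreover,*
$$
\lim_{\sigma\to0}\mathbb E\,U(\widetilde H)=\frac{n-k}2,\qquad
\lim_{\sigma\to0}\mathbb P(\widetilde H\text{ is stable})\le\min\Big\{\frac1{n-k+1},\ \Big(\frac e4\Big)^{(n-k)/4}\Big\}.
$$

*Proof.* Write $H=p/q$ in lowest terms with $q$ monic. For a polynomial $Y$ of degree at most $n+k-1$ and a monic polynomial $Q$ of degree $n$, consider the conditions
$$
Y(s_i)=p(s_i)\epsilon_iQ(s_i)\quad(i=1,\dots,M),\qquad q\text{ divides }pQ+\sigma Y. \tag{16}
$$
These are $2n+k$ linear equations in $2n+k$ unknowns. At $\sigma=0$ they state that $Q=qQ_0$ and $Y(s_i)=p(s_i)q(s_i)\epsilon_iQ_0(s_i)$. By Proposition 1 there is almost surely exactly one solution, and $r=Y/Q_0$ is the noise interpolant with $b$ poles and weights $p(s_i)q(s_i)$. Hence (16) is nonsingular for small $\sigma$, and its solution satisfies $Q\to qQ_0$.

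The polynomial $P=(pQ+\sigma Y)/q$ has degree at most $n-1$ and satisfies $P(s_i)=H_\sigma(s_i)Q(s_i)$. Along any fixed sequence $\sigma\to0$, Proposition 1 shows that almost surely $Q$ is eventually the denominator of $\widetilde H$. The zeros of $q$ have negative real part, and $Q_0$ has no zeros on the imaginary axis. Thus eventually $U(\widetilde H)=U(r)$, and Proposition 3 applies. ∎

### 3.4 Counting unstable poles at every noise level

At a fixed $\sigma$, the function $(\widetilde H-H)/\sigma$ interpolates pure noise, but it has more parameters than a noise interpolant. We remove the extra parameters by moving some of its poles onto a fixed finite set.

A rescaling of $s$ lets us assume $\max_{i,j}|s_i-s_j|=1$. Define
$$
\chi=2\,\frac{\max_{i,j}|s_i-s_j|}{\min_{i\ne j}|s_i-s_j|}\cdot\frac{\max_i|H(s_i)|}{\min_i|H(s_i)|},\qquad\Lambda=11M^2\log\chi,\qquad\eta=\frac1{56M^2}.
$$
For $0\le\theta\le\eta/2$, consider the union of annular sectors
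$$
\Omega_\theta=\bigcup_{i=1}^M\Big\{s_i+e^w:\ |\Re w|\le\Lambda+\theta,\ |\Im w|\le\frac\pi2-\eta+\theta\Big\}\subset\mathbb C_+ .
$$

**Lemma 3.** *Let $\lambda_1,\dots,\lambda_d\in\mathbb C_+$ and $1\le b\le M-d-1$. Let $r$ be the noise interpolant with $b$ poles and weights $v_i=H(s_i)\prod_l(s_i-\lambda_l)$. For $t>0$, the probability that at least $t$ poles of $r$ lie in $\mathbb C_+\setminus\Omega_0$ is at most $2\cdot3^{-t}+2e^{-M}$.*

*Proof.* We first show that few poles are close to the axis. Let $\ell(y)=\min_i|\mathrm iy-s_i|$, $\Theta=\{x+\mathrm iy:|x|<2\eta\ell(y)\}$, and $\beta=4\eta$. The map
$$
F(x+\mathrm iy)=x+\mathrm iy+2\operatorname{sign}(x)\min\{|x|,2\eta\ell(y)\}
$$
is a bi-Lipschitz bijection of $\mathbb C$. Its Jacobian is $3$ on $\Theta$ and $1$ almost everywhere else. It does not shrink horizontal distances, and $\ell$ is $1$-Lipschitz, so
$$
|F(z)-F(z')|\ge(1-\beta)|z-z'|,\qquad|z-s_i|\le|F(z)-s_i|\le(1+\beta)|z-s_i|.
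$$

In (3), replace every $z_j$ by $F(z_j)$ and $g$ by $(1+\beta)^{-M}g$. The measure $d^2g/|g|^2$ is unchanged. Each $|r(s_i)|$ is multiplied by a number in $[(1+\beta)^{-2M},1]$, so the exponentials do not decrease. The remaining factors are multiplied by at least
$$
(1-\beta)^{M^2}(1+\beta)^{-6M^2}\ge1-7M^2\beta=\tfrac12 .
$$
Let $N_\Theta$ be the number of $z_j$ in $\Theta$. The change of variables gives $\frac12\mathbb E\,3^{N_\Theta}\le1$, so $\mathbb P(N_\Theta\ge t)\le2\cdot3^{-t}$.

A point $z\in\mathbb C_+\setminus\Theta$ satisfies $|\arg(z-s_i)|\le\pi/2-\eta$ for its nearest $s_i$. It remains to show that, with probability at least $1-2e^{-M}$, every pole $z$ satisfies $\big|\log|z-s_i|\big|\le\Lambda$ for all $i$.

Let $\omega(s)=\prod_i(s-s_i)$, so that $\chi^{-M}\le|\omega'(s_i)|\le1$. For each $l$, all but at most one of the points satisfy $|s_i-\lambda_l|\ge1/\chi$, and thus $|s_i-\lambda_l|\ge\chi^{-2}\max_j|s_j-\lambda_l|$. We can therefore multiply the numbers $v_i/\omega'(s_i)$ by a common constant to obtain numbers $\tau_i$ with $|\tau_i|\le1$ for all $i$ and $|\tau_i|\ge\chi^{-3M}$ for all but at most $d$ indices.

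Write $r=P/Q$. For $0\le l<b$, the polynomial $s^lP$ has degree at most $M-2$, so its divided difference at $s_1,\dots,s_M$ vanishes. This means $\sum_i\tau_i\epsilon_is_i^lQ(s_i)=0$. If $Q(z)=0$, then the coefficients of $Q(s)/(s-z)$ form a null vector of the matrix in
$$
D(z)=\det\Big[\sum_i\tau_i\epsilon_i(z-s_i)s_i^{l+l'}\Big]_{l,l'=0}^{b-1}=\sum_{|J|=b}\Delta(s_J)^2\prod_{j\in J}\tau_j\epsilon_j(z-s_j).
$$
Thus every pole of $r$ is a zero of $D$.

Let $X$ be the leading coefficient of $D$ or one of the values $D(s_i)$. Then $X$ is homogeneous of degree $b$ in $\epsilon$ and affine in each $\epsilon_j$. Since $b\le M-d-1$, one of its monomials has a coefficient of modulus at least $\chi^{-5M^2}$. For every $w\in\mathbb C$ we have $\mathbb E|\epsilon_j+w|^{-1}\le\mathbb E|\epsilon_j|^{-1}<2$, and so $\mathbb E|X|^{-1}\le2\,\mathbb E|\partial X/\partial\epsilon_j|^{-1}$. Iterating over the variables of that monomial gives $\mathbb E|X|^{-1}\le2^b\chi^{5M^2}\le\chi^{6M^2}$. Hence all $M+1$ quantities have modulus at least $\chi^{-8M^2}$, except with probability at most $(M+1)4^{-M^2}\le e^{-M}$.

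The sum $\sum_J|\Delta(s_J)^2\prod_{j\in J}\tau_j\epsilon_j|$ has mean at most $4^M$, so it is at most $\chi^{4M}$ except with probability at most $e^{-M}$. Outside these two events, expand $D$ in powers of $z-s_i$. The moduli of the coefficients sum to at most $\chi^{5M}$, and the first and last are at least $\chi^{-8M^2}$. Every zero therefore satisfies $\big|\log|z-s_i|\big|\le(8M^2+5M)\log\chi\le\Lambda$. ∎

**Lemma 4.** *There is a set $\mathcal N\subset\mathbb C_+$ with $|\mathcal N|\le C_0M^{13}\log\chi$, where $C_0$ is an absolute constant, that has the following property. Let $d\le M$, let $\mathcal Q$ be a linear space of polynomials of degree at most $M$ with $\dim\mathcal Q>d$, and let $0\ne Q_0\in\mathcal Q$. Then there are $\lambda_1,\dots,\lambda_d\in\mathcal N$ and a polynomial $Q\ne0$ such that $Q(s)\prod_l(s-\lambda_l)\in\mathcal Q$ and $Q$ has no more zeros in $\Omega_0$ than $Q_0$ has in $\mathbb C_+$.*

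*Proof.* Set $\theta_0=\eta/(2M)$, $\tau=\theta_0/(10^4M^2)$, and
$$
\mathcal N=\{s_i+e^w:\ 1\le i\le M,\ w\in\tau(\mathbb Z+\mathrm i\mathbb Z),\ |\Re w|\le\Lambda+1,\ |\Im w|<\pi/2\}.
$$
This set has the stated size. Let $\dim\mathcal Q\ge2$ and $0\le\theta\le\eta/2-\theta_0$. We construct a nonzero element of $\mathcal Q$ that vanishes at some $\lambda\in\mathcal N$ and has no more zeros in $\Omega_\theta$ than $Q_0$ has in $\Omega_{\theta+\theta_0}$. Dividing the elements of $\mathcal Q$ that vanish at $\lambda$ by $s-\lambda$ gives a space whose dimension is smaller by at most one. The lemma then follows in $d$ steps, with $\theta=(d-1)\theta_0,\dots,0$.

Take $Q_1\in\mathcal Q$ linearly independent of $Q_0$, and let $R=Q_0/Q_1$. Let $\lambda$ minimize $|R|$ over $\mathcal N$. The value $\xi=R(\lambda)$ is finite because $|\mathcal N|>M$, and $Q_0-\xi Q_1$ vanishes at $\lambda$. For $t\in[0,1]$, the zeros of $Q_0-t\xi Q_1$ are the common zeros of $Q_0,Q_1$ and the finite solutions of $R=t\xi$. These solutions move along continuous paths on the Riemann sphere, on which $|R|\le|\xi|$. It suffices to show that no path starts outside $\Omega_{\theta+\theta_0}$ and ends in $\Omega_\theta$.

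Suppose that one does, and that it ends at a point $z_0$ of the $i$-th sector. The closed disc about $z_0$ of radius $\rho=\theta_0|z_0-s_i|/2$ lies in the $i$-th sector of $\Omega_{\theta+\theta_0}$, so the path joins its boundary to its center. The function $L=R'/R$ has at most $4M$ finite zeros and poles in total. Divide the disc into $4M+1$ concentric open annuli of equal width. One of them contains none of these points. Hence the path has a point $z_1$ such that the open disc about $z_1$ of radius $\rho_1=\rho/(10M)$ lies in that annulus.

For $|z-z_1|\le\rho_1/2$ we have $|L'/L|\le8M/\rho_1$. For $|z-z_1|\le\rho_2=\rho_1/(40M)$, it follows that $|L(z)/L(z_1)-1|\le e^{1/5}-1<1/4$, and so
$$
\log\Big|\frac{R(z)}{R(z_1)}\Big|\le\Re\big(L(z_1)(z-z_1)\big)+\tfrac14|L(z_1)||z-z_1| .
$$
The right-hand side is negative in a sector with vertex $z_1$ and half-angle $\pi/3$. Thus $|R|<|\xi|$ on a disc of radius $\rho_2/4>3\tau|z_0-s_i|$ inside the disc about $z_0$. Every point of the latter is within $3\tau|z_0-s_i|$ of $\mathcal N$. So $|R|<|\xi|$ at a point of $\mathcal N$, which contradicts the choice of $\lambda$. ∎

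The following theorem needs no upper bound on $\sigma$ and involves no condition number of the Loewner pencil.

**Theorem 2.** *For each $\alpha\in(0,1/2)$ there are $c,C>0$, depending only on $\alpha$, such that the following holds. Let $\sigma>0$, and let $H_k$ be a strictly proper rational function of degree at most $k$ with*
$$
k\log(n+\log\chi)\le cn,\qquad\frac1{2n}\sum_{i=1}^{2n}\Big|\frac{H(s_i)-H_k(s_i)}{H(s_i)}\Big|^2\le c\,\sigma^2. \tag{17}
$$
*Then, with probability at least $1-Ce^{-cn}$, every strictly proper rational function of degree at most $n+k$ that interpolates the data (1) has at least $(\frac12-\alpha)n$ poles in each of the open left and right half-planes. In particular, with that probability,*
$$
|U(\widetilde H)-n/2|\le\alpha n .
$$

*Proof.* By the choice of $c$ and $C$, we may assume that $n$ is large and $k\le\alpha n/4$. Set $d=4k$ and $b=n-2k$. For $\lambda\in\mathcal N^d$, let $r_\lambda$ be the noise interpolant of Lemma 3. Let $\mathcal B\subset\mathbb C^M$ be the set of noise vectors for which, for some $\lambda\in\mathcal N^d$, the first part of Proposition 1 fails or $r_\lambda$ has fewer than $(1-\alpha)n/2-k$ poles in $\Omega_0$.

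Apply (14) with $\alpha/4$, Lemma 3 with $t=\alpha n/4$, and a union bound. With $c_1,C_1>0$ depending only on $\alpha$, this gives
$$
\mathbb P(\epsilon\in\mathcal B)\le|\mathcal N|^{4k}C_1e^{-2c_1n}\le C_1e^{-c_1n}.
$$
The last step uses the first condition in (17) with $c$ small enough.

Put $\xi_i=(H(s_i)-H_k(s_i))/(\sigma H(s_i))$, so that $\|\xi\|_2^2\le2cn$ and
$$
H_\sigma(s_i)=H_k(s_i)+\sigma f_i,\qquad f_i=H(s_i)(\epsilon_i+\xi_i).
$$
The density of $\epsilon+\xi$ with respect to the distribution of $\epsilon$ has second moment $e^{\|\xi\|_2^2}$. By the Cauchy–Schwarz inequality, for $c\le c_1/4$,
$$
\mathbb P(\epsilon+\xi\in\mathcal B)\le e^{cn}\sqrt{C_1}\,e^{-c_1n/2}\le\sqrt{C_1}\,e^{-cn}.
$$

Assume that $\epsilon+\xi\notin\mathcal B$, and let $G$ be an interpolant as in the theorem. Let $\mathcal Q$ be the space of polynomials $Q$ of degree at most $n+2k$ for which some polynomial of degree at most $n+2k-1$ takes the values $f_iQ(s_i)$. This requirement consists of $n-2k$ linear conditions, so $\dim\mathcal Q\ge d+1$. The denominator $Q_0$ of $(G-H_k)/\sigma$ belongs to $\mathcal Q$ and has at most $U(G)+k$ zeros in $\mathbb C_+$.

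Lemma 4 gives $\lambda\in\mathcal N^d$ and a polynomial $Q\ne0$ of degree at most $b$ with at most $U(G)+k$ zeros in $\Omega_0$. The values $f_i\prod_l(s_i-\lambda_l)\,Q(s_i)$ are those of a polynomial of degree at most $n+2k-1=m-b$. By Proposition 1, $Q$ is a constant multiple of the denominator of $r_\lambda$ for the noise vector $\epsilon+\xi$. Therefore
$$
U(G)\ge(1-\alpha)n/2-2k\ge(\tfrac12-\alpha)n .
$$
For the left half-plane, apply this result to $\overline{G(-\bar s)}$, which interpolates the data $\overline{H(s_i)}(1+\sigma\bar\epsilon_i)$. ∎

**Corollary 1.** *Fix a system $H$. For each $n$, take any noise level $\sigma_n>0$ and any points as in Section 2.2 with $\log\log\chi=o(n)$. Then $U(\widetilde H)/n\to1/2$ almost surely.*

*Proof.* For each $\alpha$, condition (17) holds with $H_k=H$ for all large $n$. Apply Theorem 2 and the Borel–Cantelli lemma. ∎

### 3.5 Remarks on Theorems 1 and 2

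First, an unstable model has infinite $\mathcal H_2$ and $\mathcal H_\infty$ distance from a stable system. Theorem 1 therefore rules out high-probability bounds in these norms for small noise as soon as $n>k$. In the small-noise limit, the error is finite with probability at most $1/11$ if there are ten excess states, and at most $7\cdot10^{-5}$ if there are a hundred. This does not contradict the pointwise bound of [9], which concerns a regular noiseless pencil and makes no claim about poles.

Second, the degree that matters in Theorem 2 is the one needed to fit the system to a fraction of the noise level. The proof uses $H$ only through the values $H(s_i)$, so $H$ need not be rational. If $H=H_k$, then the exceptional event does not depend on $\sigma$.

Third, a stable interpolant of degree at most $2n$ always exists: prescribe $2n$ distinct stable poles and solve a Cauchy system for the residues. Theorem 2 shows that a few additional states do not suffice. Under its conditions, a stable model of order close to $n$ must give up interpolation. Truncated and least-squares models do so and are not covered by our results.

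Fourth, the results have limits. The constant $c$ that the proof provides is very small, so Theorem 2 is an asymptotic statement, whereas (13) is informative for every $b$. We do not know whether the logarithm in (17) is necessary. Proposition 2 needs points on the imaginary axis and independent noise at all of them. It does not cover points off the axis, or data that are symmetrized to produce a real model.

## 4 Examples

We treat two selections of frequencies analytically. The first shows that the exponential decay in Theorem 1 cannot be improved beyond its base.

### 4.1 Paired frequencies

#### 4.1.1 Problem setup

Let $H=p/q$ be stable and of degree $k<n$, and set $b=n-k$ and $v=pq$. Take distinct points $a_1,\dots,a_b,t_1,\dots,t_{2k}\in\mathrm i\mathbb R$ that are not zeros of $H$. We interpolate at $t_j$ with noise $\epsilon_j$, and at $a_l\pm\mathrm i\delta$ with noise $\epsilon_l^\pm$, where $\delta>0$ is small.

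#### 4.1.2 Results

We seek the noise interpolant from the proof of Theorem 1 in the form
$$
r(s)=Y(s)+\sum_{l=1}^b\frac{\delta\phi_l}{s-a_l-\delta\xi_l},\qquad\deg Y\le2k-1 .
$$
The interpolation conditions are analytic in $\delta$. At $\delta=0$ they read
$$
Y(t_j)=v(t_j)\epsilon_j,\qquad Y(a_l)+\frac{\phi_l}{\pm\mathrm i-\xi_l}=v(a_l)\epsilon_l^\pm .
$$
This block triangular system almost surely has a solution with nonsingular Jacobian, and
$$
\xi_l=\mathrm i\,\frac{\epsilon_l^++\epsilon_l^--2Y(a_l)/v(a_l)}{\epsilon_l^+-\epsilon_l^-}.
$$
The denominators are rotation invariant, and independent of each other and of all numerators. The signs of the $\Re\xi_l$ are therefore independent and fair. By the implicit function theorem, the distribution of $U(r)$ tends to the binomial distribution with parameters $b$ and $1/2$ as $\delta\to0$. Together with Theorem 1, this gives
$$
2^{-(n-k)}\ \le\ \sup_{s_1,\dots,s_{2n}}\ \lim_{\sigma\to0}\mathbb P(\widetilde H\text{ is stable})\ \le\ 0.908^{\,n-k}
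$$
for every stable system of degree $k<n$. We have not determined the optimal base.

### 4.2 Logarithmically equidistant frequencies

#### 4.2.1 Problem setup

As in the CD player experiment of [9], take $n$ logarithmically equidistant frequencies in a fixed band, together with their negatives. Let $H$ be continuous and free of zeros on these two segments of the imaginary axis. Then $\chi=O(n)$.

#### 4.2.2 Results

Fix $\sigma>0$ and $\alpha\in(0,1/2)$. On the two segments, $H$ is a uniform limit of strictly proper rational functions, so one such function satisfies the second condition in (17) for all $n$. For large $n$, Theorem 2 then applies with $k=\lfloor c'n/\log n\rfloor$ for some $c'>0$. Except with probability exponentially small in $n$, the Loewner model has between $(\frac12-\alpha)n$ and $(\frac12+\alpha)n$ unstable poles, and every stable strictly proper interpolant of the data has degree greater than $n+c'n/\log n$.
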